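# On the sample cost of training with relaxed PAC-Bayes risk certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

The closed-form relaxations of Maurer's PAC-Bayes bound are numerically close to it. This paper shows that, as training objectives, they differ from it polynomially in the number of samples that descent needs to leave the prior. First, when the prior rarely departs from chance, each relaxation surrounds it with a barrier, for any model and any family of posteriors. For instance, descent on the PAC-Bayes-quadratic bound needs order $d^2/\log d$ samples to learn the XOR of two halfspaces with any network, although $O(d)$ samples suffice to certify it. The paper then gives sharp thresholds for steepest descent over unrestricted posteriors, on a class of problems whose good hypotheses cost order $D$ nats. Up to logarithms, the thresholds are $D^2$, $D^{3/2}$ or $D^{4/3}$ depending on the relaxation, and $D$ for Maurer's bound. The same analysis gives the critical KL-attenuating coefficient. On parities, descent on Maurer's bound finds the global minimum down to the information-theoretic sample size.

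## 1 Introduction

A risk certificate is a guarantee on the error of a classifier over unseen data. The PAC-Bayes framework computes one from the training set, by combining the empirical risk of a posterior over hypotheses with its divergence from a prior. The certificate can also serve as the training objective: the posterior starts at the prior and follows the gradient of the bound (Dziugaite and Roy, 2017; Pérez-Ortiz et al., 2021).

Most such objectives relax the bound of Maurer (2004). García-Pérez, Parrado-Hernández and Shawe-Taylor (2025) derive two new relaxations, show how to differentiate the unrelaxed bound, and argue that the latter should need no attenuation of the KL term. In one of their CIFAR-10 experiments (their Table 4), a five-layer network obtains a certificate of $0.756$ with Maurer's bound. With two relaxations, the same network ends with $\mathrm{KL}/n=0.000$ and a vacuous certificate. This raises the question studied here: *how many more samples does descent need to leave the prior when the objective is relaxed?*

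The closest earlier work is that of Thiemann et al. (2017). They reduce the minimization of one relaxation to a path of Gibbs posteriors, give sufficient conditions for quasiconvexity, and construct an example with two local minima. Sahu and Hemachandra (2019) study optimal posteriors for several bounds on finite classes. Picard-Weibel et al. (2025) relate the globally optimal certificate to the prior mass of good hypotheses. To our knowledge, no earlier work determines the sample size at which descent succeeds, or separates the objectives in this respect.

Our proofs use the exponential moments of Catoni (2007), whose relation to Maurer's bound was noted by Germain et al. (2009). The division of a posterior into a memorizing phase and a generalizing phase comes from statistical physics (Derrida, 1981; Hansel et al., 1992). Related barriers are known for posterior sampling (Bandeira et al., 2023).

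The contributions are the following:

- A lower bound on the sample size needed by each relaxation, valid for all models and all families of posteriors.
- Sharp thresholds, with explicit constants, for steepest descent over unrestricted posteriors.
- The critical value of the KL-attenuating coefficient.
- A class of problems on which descent on Maurer's bound reaches the global minimum with the fewest samples possible.

## 2 Descending on risk certificates

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample and $l(h,z)\in[0,1]$ a loss. We write $L$ and $\hat L_S$ for the true and empirical risks, extended to distributions over hypotheses by averaging. Fix $\delta\in(0,1)$ and a prior $Q_0$ independent of $S$, and let

$$\Lambda:=\log\frac{2\sqrt n}{\delta},\qquad K(Q):=\frac{\mathrm{KL}(Q\|Q_0)+\Lambda}{n}.$$

Let $\mathrm{kl}$ be the divergence between Bernoulli distributions, and $\mathrm{kl}^{-1}(p,K):=\sup\{q:\mathrm{kl}(p\|q)\le K\}$. Maurer's bound states that, for $n\ge8$ and with probability at least $1-\delta$, every $Q$ satisfies $L(Q)\le \mathrm{kl}^{-1}(\hat L_S(Q),K(Q))$.

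### 2.1 The objectives

An objective has the form $\Phi(Q)=F(\hat L_S(Q),K(Q))$. We compare $F_{\rm MB}=\mathrm{kl}^{-1}$ with five upper bounds on it, which we call *the relaxations*.

| Name | $F(p,K)$ | Source |
|---|---|---|
| Pinsker | $p+\sqrt{K/2}$ | Pinsker's inequality |
| PBQ | $p+K+\sqrt{2pK+K^2}$ | Rivasplata et al. (2019) |
| TS | $p+2K+\sqrt{2pK}$ | Tolstikhin and Seldin (2013) |
| RTS | $p+K+\sqrt{2pK}$ | García-Pérez et al. (2025) |
| TRP | $F_{\rm PBQ}(p,(1-p)K)$ | García-Pérez et al. (2025) |

All six functions are *regular* in the following sense. They satisfy $F\ge p$ and are $C^1$ on $(0,1)\times(0,\infty)$. Near $K=0$ they are analytic in $(p,\sqrt K)$, with

$$F=p+a(p)\sqrt K+a_2(p)K+O(K^{3/2}),\qquad a(p)>0. \tag{1}$$

### 2.2 Two notions of descent

A *downhill path* is a family $(Q_t)$ that starts at the prior, has $t\mapsto\hat L_S(Q_t)$ continuous, and satisfies $\Phi(Q_t)\le\Phi(Q_0)$ for all $t$. Gradient flow of $\Phi$ on the parameters of a Gaussian posterior is an example.

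For unrestricted posteriors, consider the *Gibbs path*

$$\frac{dQ_\gamma}{dQ_0}=\frac{e^{-n\gamma\hat L_S}}{Z(\gamma)},\qquad \gamma\ge0,$$

and write $p(\gamma)$ and $K(\gamma)$ for its empirical risk and complexity. By the Donsker–Varadhan inequality,

$$\gamma\hat L_S(Q)+K(Q)\ \ge\ \frac{\Lambda-\log Z(\gamma)}{n}, \tag{2}$$

with equality at $Q=Q_\gamma$. Moreover $p'\le0$ and $K'=-\gamma p'$, so $\frac{d}{d\gamma}\Phi(Q_\gamma)=p'\,(F_p-\gamma F_K)$, where subscripts denote partial derivatives.

The Fisher–Rao gradient flow of $\Phi$ is

$$\partial_t\log\frac{dQ}{dQ_0}=-F_p\hat L_S-\frac{F_K}{n}\log\frac{dQ}{dQ_0}+\text{const}.$$

Started at the prior, it follows the Gibbs path with $n\dot\gamma=F_p-\gamma F_K$. We call it *steepest descent*. It stops at the first zero $\gamma^*\in[0,\infty]$ of $F_p-\gamma F_K$, and we denote its limiting objective value by $\Phi^*$.

### 2.3 The order of a relaxation

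For small $K$, the ratio $F_p/F_K$ increases with $K$. Let $\kappa_F(p,\gamma)$ be the value of $K$ at which it equals $\gamma$. For small $K$ and $\gamma$, and $p$ in a compact subinterval of $(0,1)$,

$$F_p-\gamma F_K\ \text{ has the sign of }\ K-\kappa_F(p,\gamma). \tag{3}$$

Fix a chance level $\pi\in(0,1)$, such as $1-1/C$ for $C$ balanced classes, and put

$$m=1-\pi+\pi e^{-\gamma},\qquad \pi_\gamma=\frac{\pi e^{-\gamma}}{m}.$$

A posterior that memorizes labels through independent guesses reaches empirical risk $\pi_\gamma$ at a cost of $\mathrm{kl}(\pi_\gamma\|\pi)$ per sample. Maurer's bound is exactly neutral to this exchange: $\kappa_{\rm MB}(\pi_\gamma,\gamma)=\mathrm{kl}(\pi_\gamma\|\pi)$. A relaxation penalizes it. We define the *order* $j$ and the *constant* $b\neq0$ of $F$ by

$$\kappa_F(\pi_\gamma,\gamma)-\mathrm{kl}(\pi_\gamma\|\pi)=b\gamma^j+O(\gamma^{j+1}). \tag{4}$$

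If the left side vanishes identically, we set $b=0$. Table 1 lists these values, which are derived in Appendix B, together with the sample sizes proved below.

**Table 1.** Orders, constants and critical sample sizes under the assumptions of Section 4. The last two columns omit constant factors.

| Objective | $j$ | $b$ | Steepest descent | Best downhill path |
|---|---|---|---|---|
| PBQ, TS, RTS | 2 | $\pi^2/2$ | $D^2/\log D$ | $D^2/\log D$ |
| Pinsker, $\pi\ne\frac12$ | 2 | $(1-2\pi)^2/8$ | $D^2/\log D$ | $D^2/\log D$ |
| TRP | 3 | $\pi(1-\pi^2)/3$ | $(D^3/\log D)^{1/2}$ | $(D^4/\log D)^{1/3}$ |
| Pinsker, $\pi=\frac12$ | 4 | $1/64$ | $(D^4/\log D)^{1/3}$ | $(D^6/\log D)^{1/5}$ |
| Maurer | – | $0$ | $D$ | $D$ |

## 3 A barrier around the prior

The first contribution assumes only that hypotheses drawn from the prior are close to chance:

$$\mathbb E_{h\sim Q_0}\,e^{D|L(h)-\pi|}\le2. \tag{5}$$

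**Theorem 3.1.** *Let $F$ be a relaxation of order $j$ at $\pi$. There are $M=M(F,\pi)$ and $n_0=n_0(F,\pi,\delta)$ with the following property. Let $n\ge n_0$ and $\Delta:=M(\Lambda/n)^{1/(2j-2)}$. Suppose that (5) holds and that $n\Delta\le\pi(1-\pi)D$. Then, with probability at least $1-2\delta/\sqrt n$, every posterior $Q$ on every downhill path satisfies*

$$\hat L_S(Q)>\pi-\Delta,\qquad K(Q)=O(\Delta^2),\qquad |L(Q)-\pi|=O(\Delta).$$

*Proof.* See Appendix A. ∎

The condition on $n$ has the form $n^{2j-3}\Lambda\le cD^{2j-2}$. For $j=2$ the conclusion gives $\mathrm{KL}(Q\|Q_0)=O(\log n)$, so training ends with a negligible $\mathrm{KL}/n$ and a certificate at chance level.

Some targets force (5) on every architecture.

**Theorem 3.2.** *Let $x,x'\sim\mathcal N(0,I_d)$ be independent, with label $\operatorname{sign}\langle u,x\rangle\operatorname{sign}\langle u',x'\rangle$ and the zero-one loss. Let $u,u'$ be independent uniform unit vectors. For every $\varepsilon>0$ there is $c>0$ such that any prior on classifiers, chosen independently of $(u,u')$, satisfies (5) with $\pi=1/2$ and $D=cd$, with probability at least $1-\varepsilon$ over $(u,u')$.*

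*Proof.* See Appendix A. ∎

Hence no downhill path of PBQ, TS or RTS learns this target from $o(d^2/\log d)$ samples. Good certificates exist much earlier. Take the network $\operatorname{sign}\langle w,x\rangle\operatorname{sign}\langle w',x'\rangle$ with prior $\mathcal N(0,I)$ and posterior $\mathcal N(A\sqrt d\,(u,u'),I)$. Its risk is $O(1/A)$ and its divergence is $A^2d$, so any fixed positive certificate is attainable with $n=O(d)$.

## 4 Sharp thresholds for steepest descent

The second contribution locates the sample size at which descent starts to work. From now on the loss is the zero-one loss. Define

$$U(h):=\pi-L(h),\qquad \rho(h,h'):=\mathbb E_z[(\pi-l(h,z))(\pi-l(h',z))].$$

We consider a sequence of problems with a parameter $D\to\infty$, in which the hypothesis space is split into a background $B$ and a rare set $G$. For a fixed $c\in(0,1)$ we assume:

- **(A1)** $Q_0(G)\le e^{-cD}$ and $\mathbb E_{Q_0}[\mathbf 1_Ge^{DU}]=1$.
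- **(A2)** For independent $h,h'\sim Q_0(\cdot\mid B)$,
 $$\mathbb E\exp\big(3D|U(h)|+3D|U(h')|+cD|\rho(h,h')|\big)\to1.$$
- **(A3)** For every fixed $\varepsilon>0$, $Q_0(L\le\varepsilon)\ge e^{-O(D)}$.

The equality in (A1) defines $D$. Assumption (A2) says that typical hypotheses are near chance and make nearly uncorrelated errors. Assumption (A3) says that accurate hypotheses cost $O(D)$ nats. Section 5 gives examples.

**Theorem 4.1.** *Assume (A1)–(A3) and $n/D\to\infty$. Let $F$ be regular, and let*

$$R:=\frac{b\,D^j}{n^{j-1}\Lambda},$$

*with $R=0$ if $b=0$.*

1. *If $\limsup R<1$, then $\Phi^*\to0$ in probability. This always applies to Maurer's bound.*
2. *If $\liminf R>1$, then $\Phi^*\to\pi$ in probability.*
3. *If $F$ is a relaxation and $n^{2j-3}\Lambda/D^{2j-2}\to\infty$, then for every $\varepsilon>0$, with probability tending to one, some downhill path reaches $\Phi\le\varepsilon$.*

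*Proof.* See Appendix A. ∎

Until $n\gamma$ reaches $D$, the posterior does not notice the good hypotheses and only memorizes. By (3) and (4), it keeps moving while the confidence term $\Lambda/n$ exceeds $b\gamma^j$. Descent succeeds when this holds all the way to $\gamma=D/n$.

Assumptions (A1) and (A2) imply (5) with $cD/2$ in place of $D$, so part 3 shows that Theorem 3.1 is sharp for every relaxation. By (5) and the Donsker–Varadhan inequality, a posterior with vanishing risk has divergence $\Omega(D)$. A correct certificate can therefore tend to zero only if $n/D\to\infty$, which is all that descent on Maurer's bound requires.

With three or more balanced classes, TRP is the only one of the five relaxations with a subquadratic exponent. García-Pérez et al. (2025) derive TRP, but their experiments train with RTS.

### 4.1 The critical KL-attenuating coefficient

We implement KL modulation by training on $F(p,\eta K)$ for a fixed $\eta>0$.

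**Corollary 4.2.** *Assume (A1)–(A3) and $n/D\to\infty$, and let $F$ be PBQ, TS or RTS. If $\eta<1-\pi$, steepest descent on $F(p,\eta K)$ produces a certificate that tends to zero in probability. If $\eta>1-\pi$, it has the sharp threshold*

$$n\Lambda=\tfrac12\pi(\eta-1+\pi)D^2.$$

*Proof.* The modulated objective is regular with $a(p)^2=2\eta p$. By (12) in Appendix B, it has $j=2$ and $b=\pi(\eta-1+\pi)/2$. Apply Theorem 4.1. These three functions are increasing and homogeneous of degree one, so $F(p,K)\le\max(1,1/\eta)F(p,\eta K)$. The unmodulated certificate therefore vanishes whenever the objective does. ∎

For $C$ balanced classes the critical coefficient is $1/C$. Milder attenuation changes only the constant in front of $D^2$.

## 5 Examples

### 5.1 Neural networks

**Proposition 5.1.** *Assumptions (A1)–(A3) hold in the following cases.*

1. *The tree parity machine $h_w(x)=\prod_{i=1}^k\operatorname{sign}\langle w_i,x_i\rangle$, with $k\ge3$ fixed, independent inputs $x_i\sim\mathcal N(0,I_d)$, a standard Gaussian prior, and labels given by some $h_{w^*}$. Here $\pi=1/2$ and $D=\Theta(d)$.*
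2. *Any network mixed with a random lookup table. Let $A\to\infty$, and let $P$ be a prior on $C$-class networks with $P(L\le\varepsilon)\ge e^{-O(A)}$ for each $\varepsilon>0$. Partition the input space into cells of probability at most $A^{-3}$, and let $P_{\rm tab}$ give the cells independent uniform labels. Take $Q_0=(1-e^{-A})P_{\rm tab}+e^{-A}P$. Here $\pi=1-1/C$ and $D=\Theta(A)$.*

*Proof.* See Appendix A. ∎

### 5.2 Parities

Consider $N$ hypotheses under the uniform prior. One never errs. The others err with probability $\pi$, and their errors at a random point are pairwise independent. Parities on $d$ uniform bits are an example, with $N=2^d$ and $\pi=1/2$.

Let $G$ consist of the perfect hypothesis. On $B$ we have $U=0$ and $\rho=\pi(1-\pi)\mathbf 1_{h=h'}$, so (A1)–(A3) hold with $D=(\log N)/\pi$ and $c=\pi$. For Maurer's bound, more is true.

**Theorem 5.2.** *Suppose that $n\to\infty$ and $(\log N)/n\to\alpha\in\big(0,\log\frac1{1-\pi}\big)$. With probability tending to one, steepest descent on Maurer's bound has $\gamma^*=\infty$ and*

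$$\Phi^*=\min_Q\Phi(Q)=1-e^{-(\log N+\Lambda)/n}.$$

*This value tends to $1-e^{-\alpha}<\pi$.*

*Proof.* See Appendix A. ∎

For parities the theorem applies at $n=(1+\varepsilon)d$. At $n=(1-\varepsilon)d$ no algorithm has a nonvanishing advantage on a uniformly random target, since almost all test points lie outside the span of the sample.

For $d=10^4$ and $\delta=0.025$, the asymptotic formulas evaluate to about $2\cdot10^6$ samples for PBQ, TS and RTS, $1.8\cdot10^5$ for TRP, $4\cdot10^4$ for Pinsker, and $10^4$ for Maurer's bound.

## 6 Conclusions

This paper has shown that relaxing a certificate can change the exponent of the sample size needed to train with it. The exponent is set by the order of contact between the relaxation and Maurer's bound at chance level. For the problems of Section 4, this confirms the view of García-Pérez et al. (2025) that the exact objective needs no KL attenuation.

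The lower bounds of Section 3 cover Gaussian posteriors and any loss in $[0,1]$. They do not cover noisy or large steps that cross the barrier, and we have not verified (5) on CIFAR-10.

The positive results concern unrestricted posteriors and make no claim about running time. Some richness of the posterior family is necessary. For the tree parity machine, a diagonal Gaussian posterior with mean $\theta$ has empirical risk $1/2+O(|\theta|^k)$ near the prior, while its divergence grows quadratically. Within that family the prior is a strict local minimum of all six objectives. Finding tractable families that memorize cheaply enough to keep the advantage of the exact bound remains open.

## Appendix A. Proofs

Throughout, $U=\pi-L$, $v:=\pi(1-\pi)$ and $s:=(1-e^{-\gamma})/m=\gamma+O(\gamma^2)$. Direct calculation gives

$$\pi_\gamma=\pi-vs=-\frac{d}{d\gamma}\log m,\qquad \mathrm{kl}(\pi_\gamma\|\pi)=-\gamma\pi_\gamma-\log m. \tag{6}$$

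For $l\in[0,1]$, convexity gives

$$e^{-\gamma l}\le m\,\big(1+s(\pi-l)\big), \tag{7}$$

with equality for $l\in\{0,1\}$.

### Proof of Theorem 3.1

Choose $\gamma$ with $\pi_\gamma=\pi-\Delta$, so that $ns=n\Delta/v\le D$. By (7), independence of the sample points, and (5),

$$\mathbb E_SZ(\gamma)\le m^n\,\mathbb E_{Q_0}(1+sU)^n\le2m^n.$$

By Markov's inequality, $Z(\gamma)\le e^\Lambda m^n$ except with probability $2e^{-\Lambda}=\delta/\sqrt n$. On this event, (2) and (6) show that every $Q$ with $\hat L_S(Q)=\pi-\Delta$ has $K(Q)\ge\mathrm{kl}(\pi-\Delta\|\pi)$. Since $F$ increases with $K$, inequality (13) of Appendix B gives, for such $Q$,

$$\Phi(Q)\ge\pi+c_1\Delta^{j-1}=\pi+c_1M^{j-1}\sqrt{\Lambda/n}.$$

Take $M\ge1$ and $n$ large enough that $1\le\Lambda\le n$. Then $\Delta\ge M\sqrt{\Lambda/n}$ and $D\ge\sqrt n$. By (5) and Jensen's inequality, $|L(Q_0)-\pi|\le1/D\le\sqrt{\Lambda/n}$. By Hoeffding's inequality, except with probability $\delta/\sqrt n$,

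$$|\hat L_S(Q_0)-\pi|\le2\sqrt{\Lambda/n},\qquad\text{and hence}\qquad\Phi(Q_0)\le\pi+C_1\sqrt{\Lambda/n}.$$

The constants $c_1$ and $C_1$ depend only on $F$ and $\pi$.

Fix $M>\max(2,C_1)$ with $c_1M^{j-1}>C_1$. A downhill path starts with empirical risk above $\pi-\Delta$ and cannot take that value. By continuity it stays above it.

On the path we also have $\mathrm{kl}^{-1}(\hat L_S(Q),K(Q))\le\Phi(Q)\le\pi+\Delta$. Therefore $K(Q)\le\mathrm{kl}(\pi-\Delta\|\pi+\Delta)=O(\Delta^2)$. Finally, (5) and the Donsker–Varadhan inequality give

$$\mathbb E_Q|U|\le\frac{\mathrm{KL}(Q\|Q_0)+\log2}{D}\le\frac{nK(Q)}{D}=O(\Delta).\qquad∎$$

### Proof of Theorem 3.2

We use a consequence of the logarithmic Sobolev inequality on the sphere (Aida and Stroock, 1994). There is a universal $C$ such that every $C^1$ function $g$ on $S^{d-1}$ satisfies, for all $r\ge2$,

$$\|g-\mathbb Eg\|_r\le C\sqrt{r/d}\;\big\||\nabla g|\big\|_r.$$

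For bounded continuous $f$, let $g(u)=\mathbb E_x[f(x)\operatorname{sign}\langle u,x\rangle]$. This function is odd, so it has mean zero. Let $\nu_u=\mathcal N(0,I-uu^\top)$ and let $\varphi$ be the standard normal density. The derivative of $g$ in a unit direction $e\perp u$ is $2\varphi(0)\,\mathbb E_{\nu_u}[f(x)\langle e,x\rangle]$. As $2\varphi(0)<1$, Cauchy–Schwarz gives $|\nabla g(u)|\le(\mathbb E_{\nu_u}f^2)^{1/2}$. Hence

$$\mathbb E_u|g(u)|^r\le(C^2r/d)^{r/2}\;\mathbb E_u\mathbb E_{\nu_u}|f|^r. \tag{8}$$

Let $h(x,x')$ be continuous with $|h|\le1$, and put $f_{u'}(x)=\mathbb E_{x'}[h(x,x')\operatorname{sign}\langle u',x'\rangle]$. By (8), $\mathbb E_{u'}|f_{u'}(x)|^r\le(C^2r/d)^{r/2}$ for every $x$.

The correlation of $h$ with the label is $X=\mathbb E_x[f_{u'}(x)\operatorname{sign}\langle u,x\rangle]$. Applying (8) to $f_{u'}$ and averaging over $u'$ gives

$$\mathbb E_{u,u'}|X|^r\le(C^2r/d)^r.$$

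This extends to measurable $h$ by $L^1$ approximation. Summing the exponential series gives $\mathbb E_{u,u'}e^{c_0d|X|}\le2$ for a universal $c_0>0$.

For a classifier, $|L(h)-\frac12|=|X|/2$. By Fubini's theorem and Markov's inequality, $\mathbb E_{Q_0}e^{c_0d|L-1/2|}\le2/\varepsilon$ with probability at least $1-\varepsilon$. Jensen's inequality then gives (5) with $D=c_0d/\log_2(2/\varepsilon)$. ∎

### Proof of Theorem 4.1

Statements about the sample hold with probability tending to one. Error terms are in probability and uniform over the stated ranges of $\gamma$.

Fix $\varepsilon\in(0,\pi/2)$ and let $I=[\varepsilon,(1+\pi)/2]$. Taking $Q=Q_0$ in (2) gives $K(\gamma)\le\gamma+\Lambda/n$. Thus (3) applies whenever $\gamma=O(D/n)$ and $p(\gamma)\in I$, and the direction of descent is given by the sign of

$$g(\gamma):=nK(\gamma)-n\kappa_F(p(\gamma),\gamma).$$

Write $Z=Z_B+Z_G$ for the contributions of $B$ and $G$, and let $w=Z_G/Z$. Let $p_B$ and $k_B$ be the empirical risk and the divergence from $Q_0$ of $Q_\gamma(\cdot\mid B)$. Define $k_G$ likewise.

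**Step 1: the background only memorizes.** Consider the random polynomial

$$W(\zeta)=\mathbb E_{h\sim Q_0(\cdot\mid B)}\prod_{i=1}^n\big(1+\zeta(\pi-l(h,z_i))\big).$$

For complex $\zeta$,

$$\mathbb E_SW=\mathbb E(1+\zeta U(h))^n,\qquad \mathbb E_S|W|^2=\mathbb E\big(1+\zeta U(h)+\bar\zeta U(h')+|\zeta|^2\rho(h,h')\big)^n.$$

On the circle $|\zeta|=3D/n$ we have $n|\zeta|^2\le cD$ eventually. By (A2) and the inequality $|(1+x)^n-1|\le e^{n|x|}-1$, both expectations tend to $1$ uniformly on the circle. So the average of $|W-1|$ over the circle tends to zero in probability. Cauchy's formula gives $W=1+o(1)$ and $W'=o(n/D)$ on $|\zeta|\le2.5D/n$.

By (7), $Z_B=Q_0(B)\,m^nW(s)$. Also $p_B=-\frac1n\frac{d}{d\gamma}\log Z_B$ and $k_B=-n\gamma p_B-\log Z_B$. With (6), we obtain for $0\le\gamma\le2D/n$

$$\log Z_B=n\log m+o(1),\qquad p_B=\pi_\gamma+o(1/D),\qquad k_B=n\,\mathrm{kl}(\pi_\gamma\|\pi)+o(1). \tag{9}$$

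In particular $p(0)=\pi+o(1/D)$, because $Q_0(G)\le e^{-cD}$. Since $\partial_p\kappa_F=O(\gamma^2)$, equations (4) and (9) give

$$g_B(\gamma):=k_B+\Lambda-n\kappa_F(p_B,\gamma)=\Lambda-(1+o(1))\,bn\gamma^j+o(1). \tag{10}$$

**Step 2: mass on $G$ does not stop descent.** With $H$ the binary entropy,

$$\mathrm{KL}(Q_\gamma\|Q_0)=(1-w)k_B+wk_G-H(w),\qquad |p(\gamma)-p_B|\le w.$$

For $\gamma\le2D/n$ we have $n\gamma^2=o(D)$ and $k_B=o(D)$. If also $p(\gamma)\in I$, then

$$g=g_B+w\,(k_G+o(D))-H(w). \tag{11}$$

Since $k_G\ge-\log Q_0(G)\ge cD$, it follows that $g\ge g_B-\log2$.

**Step 3: $G$ takes over at $n\gamma=D$.** The function $\psi(\beta)=\log\mathbb E_{Q_0}[\mathbf 1_Ge^{\beta U}]$ is convex, with $\psi(0)\le-cD$ and $\psi(D)=0$. For fixed $\theta\in(0,1]$, convexity gives

$$\psi\le-\theta cD\ \text{ on }[0,(1-\theta)D],\qquad \psi((1+\theta)D)\ge\theta cD.$$

Let $\beta=n\gamma=(1+\theta)D$ and $dP\propto\mathbf 1_Ge^{\beta U}dQ_0$. As $P$ does not depend on $S$, we have $\hat L_S(P)-L(P)=o(1)$. By Jensen's inequality,

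$$\log Z_G\ge-\beta\pi+\psi(\beta)-\beta\big(\hat L_S(P)-L(P)\big)\ge-\beta\pi+\theta cD-o(D).$$

By (9), $\log Z_B=-\beta\pi+o(D)$. Thus $w\to1$ and $\mathrm{KL}(Q_\gamma\|Q_0)\ge cD/2$. The divergence is nondecreasing in $\gamma$, so this bound holds for all $\gamma\ge(1+\theta)D/n$.

**Step 4: after the takeover, descent continues.** By (A3), $P'=Q_0(\cdot\mid L\le\varepsilon/2)$ has divergence at most $C_\varepsilon D$. By (2),

$$p(AD/n)\le\hat L_S(P')+C_\varepsilon/A<\varepsilon$$

for a large constant $A$. So $p(\gamma_\varepsilon)=\varepsilon$ for some $\gamma_\varepsilon\le AD/n$. We have $p(\gamma)\in I$ on $[0,\gamma_\varepsilon]$, and $\Phi(Q_{\gamma_\varepsilon})=\varepsilon+o(1)$.

For $(1+\theta)D/n\le\gamma\le\gamma_\varepsilon$, Step 3 and $\kappa_F=O(\gamma^2)$ give

$$g(\gamma)\ge cD/2-O(D^2/n)>0.$$

**Part 1.** Choose $\theta$ with $(1+\theta)^j\limsup R<1$; any $\theta$ works if $b\le0$. Since $\Lambda\to\infty$, (10) and Step 2 give $g>0$ for $\gamma\le\min\{(1+\theta)D/n,\gamma_\varepsilon\}$. Step 4 covers the rest of $[0,\gamma_\varepsilon]$. Hence $\gamma^*>\gamma_\varepsilon$ and $\Phi^*\le\varepsilon+o(1)$, where $\varepsilon$ is arbitrarily small.

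**Part 2.** Here $b>0$. Let

$$\gamma_1=(1+\theta)\Big(\frac{\Lambda}{bn}\Big)^{1/j}=(1+\theta)R^{-1/j}\frac Dn.$$

For small fixed $\theta$, both $n\gamma_1$ and $ns(\gamma_1)$ are eventually at most $(1-\theta)D$. At $\gamma_1$, by (7) and Step 3,

$$\mathbb E_SZ_G\le m^ne^{\psi(ns)}\le m^ne^{-\theta cD}.$$

Markov's inequality and (9) give $w\le e^{-\theta cD/2}$.

The equality in (A1) implies $Q_0(G)\ge e^{-D}$, so $k_G\le n\gamma_1-\log Q_0(G)\le2D$. By (10) and (11),

$$g(\gamma_1)=\Lambda\big(1-(1+\theta)^j+o(1)\big)<0.$$

Since $g(0)>0$, we get $\gamma^*<\gamma_1$. Therefore $p(\gamma_1)\le\Phi^*\le\Phi(Q_0)$, and both ends equal $\pi+o(1)$.

**Part 3.** If $j=2$, then $R\to0$ and part 1 applies. Let $j\ge3$, so that $F$ is TRP, or Pinsker with $\pi=1/2$. Put

$$J=\big[(\Lambda/(2bn))^{1/j},\ 2D/n\big].$$

By (10), Step 2, and Step 4 with $\theta=1$, the objective is nonincreasing on each component of $[0,\gamma_\varepsilon]\setminus J$. It remains to show that $\Phi(Q_\gamma)\le\Phi(Q_0)$ on $J\cap[0,\gamma_\varepsilon]$.

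If $J$ is nonempty, then $D\ge\sqrt n$ for large $n$. Since $p(0)=\pi+o(1/D)$, (1) gives $\Phi(Q_0)\ge\pi+c'\sqrt{\Lambda/n}$ for some $c'>0$.

For $\gamma\in J$ we have $\Lambda/n=O(\gamma^j)$. By (2), (9) and $Z\ge Z_B$,

$$\gamma p+K\le-\log m+O(\gamma^j).$$

As $-\log m\le\gamma\pi$, this gives $K\le\gamma(\pi-p)+\gamma^2$ for large $n$. We distinguish two cases, with $A'$ a large constant.

- If $\pi-p\ge A'\gamma$, then $K\le2(\pi-p)^2/A'$. Hence $F\le p+O(\sqrt K)\le\pi$.
- Otherwise $|p-\pi|=O(\gamma)$ and $K=O(\gamma^2)$. Let $q=\mathrm{kl}^{-1}(p,K)$. The Donsker–Varadhan inequality for Bernoulli variables gives $-\log(1-q+qe^{-\gamma})\le\gamma p+K$. The left side equals $-\log m$ at $q=\pi$, and its derivative in $q$ is at least $1-e^{-\gamma}$. Thus $q\le\pi+O(\gamma^{j-1})$. By (14), $F-q=O(\gamma^{j-1})$.

In both cases $\Phi(Q_\gamma)\le\pi+O((D/n)^{j-1})$, which is $\pi+o(\sqrt{\Lambda/n})$ by hypothesis. So the Gibbs path on $[0,\gamma_\varepsilon]$ is downhill, and it ends at $\varepsilon+o(1)$. ∎

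### Proof of Proposition 5.1

**Case 1.** Let $\phi(u)=\arcsin u/\arcsin1$, so that $|\phi(u)|\le|u|$. Then $U=\frac12\prod_i\phi(u_i)$, where $u_i$ is the cosine between $w_i$ and $w_i^*$. Likewise $\rho=\frac14\prod_i\phi(u_i')$, with the cosines taken between the weights of $h$ and $h'$.

Under the prior, each cosine exceeds $t$ in absolute value with probability at most $2e^{-dt^2/2}$. Since $k\ge3$, for $X\in\{U,\rho\}$,

$$\Pr\big(d|X|^{2/3}\ge t\big)\le2ke^{-t/2}.$$

A spherical cap of fixed angle has measure at least $e^{-O(d)}$, so $Q_0(L\le\varepsilon)\ge e^{-O(d)}$.

Take $G=\{|U|>\tau\}$ with $\tau<1/4$. For large $d$, the convex function $\psi$ is negative at $0$ and tends to infinity, so it has a unique positive root $D$. Since $\{U\ge1/4\}\subset G$ has mass at least $e^{-O(d)}$, we have $D\le C_2d$ with $C_2$ independent of $\tau$. Also

$$D\ge-\log Q_0(G)\ge d\tau^{2/3}/2-\log(2k).$$

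This gives $D=\Theta(d)$, (A3), and (A1) for small $c$.

The exponent in (A2) tends to zero in probability, because $d|X|=d^{-1/2}(d|X|^{2/3})^{3/2}$. On $B\times B$ it is at most

$$3C_2\tau^{1/3}d\big(|U(h)|^{2/3}+|U(h')|^{2/3}\big)+cC_2\,d|\rho|^{2/3}.$$

Choose $\tau$ and then $c$ small. By the tail bound, Hölder's inequality and $Q_0(B)\to1$, the exponential has a bounded second moment. Uniform integrability gives (A2).

**Case 2.** Let $G$ be the set of networks and $B$ the set of tables, regarded as disjoint. Then $\psi(0)=-A$, so the root of $\psi$ satisfies $D\ge A$. The bound $P(L\le\pi/2)\ge e^{-O(A)}$ gives $D=O(A)$. This proves (A1) and (A3).

For a random table, $U(h)$ is a sum over cells of independent centred terms, each bounded by the probability of its cell. The same holds for $\rho(h,h')$ given $h'$. By Hoeffding's lemma, $DU$ and $D\rho$ are sub-Gaussian with variance proxy at most $D^2A^{-3}\to0$. Hölder's inequality gives (A2). ∎

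### Proof of Theorem 5.2

Let $t=e^{-\gamma}$, and let $N_k$ count the imperfect hypotheses with $k$ errors on $S$. Then

$$NZ=1+\sum_kN_kt^k.$$

Define $Z_-$ by

$$NZ_-:=1+\sum_kN_k\Big[\frac kn t^{k-1}+\Big(1-\frac kn\Big)t^k\Big].$$

We have $Z_-/Z=1-p+pe^\gamma$ and $nK=\Lambda-n\gamma p-\log Z$. For Maurer's bound, (3) holds for all $K$ and $\gamma$, with $\kappa_{\rm MB}=\log(1-p+pe^\gamma)-\gamma p$ (Appendix B). So descent continues exactly when

$$n\log Z_-<\Lambda+(n-1)\log Z.$$

Let $X$ equal $1$ with probability $1/N$ and $m$ otherwise. Then $\mathbb EZ=\mathbb EX^n$ and $\mathbb EZ_-=\mathbb EX^{n-1}$. By Jensen's inequality, $n\log\mathbb EZ_-\le(n-1)\log\mathbb EZ$. As $\Lambda\to\infty$, it suffices to show that $Z$ and $Z_-$ are within a factor $1+O(1/n)$ of their means, uniformly in $t\in(0,1]$.

Let $\mu_k=\mathbb EN_k$. Pairwise independence gives $\operatorname{Var}N_k\le\mu_k$. By Markov's inequality and a union bound, with probability $1-O(1/n)$,

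$$|N_k-\mu_k|\le n^2\min(2\mu_k,\sqrt{\mu_k})\qquad\text{for all }k.$$

We have $\mu_k\le Ne^{-n\,\mathrm{kl}(k/n\|\pi)}$ and $\alpha<\mathrm{kl}(0\|\pi)$. So there is $c_3>0$ such that, for large $n$, $\mu_k\le e^{-c_3n}$ whenever $k\le c_3n$.

In both $NZ$ and $NZ_-$, the weight of $N_k$ is at most $\min(1,t^{k-1})$, and the mean of the whole sum is at least $\max(1,(N-1)t^n)$. We split the deviation from the mean into three parts.

- Terms with $\mu_k\ge n^6$ have relative error at most $1/n$.
- Terms with $k\le c_3n$ contribute $O(n^3e^{-c_3n})=o(1/n)$.
- The remaining terms contribute $O(n^6t^{c_3n-1})$. If $t\le e^{-1/\sqrt n}$, this is $o(1/n)$. Otherwise the mean is at least $(N-1)e^{-\sqrt n}$, which is exponentially large, so the relative error is again $o(1/n)$.

Hence $\gamma^*=\infty$. On the same event $N_0=0$, so $Q_\gamma$ converges to the perfect hypothesis. Since $\mathrm{kl}^{-1}(0,K)=1-e^{-K}$, this gives the stated value of $\Phi^*$.

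Finally, consider any posterior $Q$. If $\hat L_S(Q)=0$, it is that limit. If $0<\hat L_S(Q)\le p(0)$, then by (2) the Gibbs posterior with the same empirical risk has no larger divergence. If $\hat L_S(Q)>p(0)$, then $\Phi(Q)\ge\Phi(Q_0)$. Thus $\Phi^*$ is the global minimum. ∎

## Appendix B. Derivation of the orders and constants

All expansions are uniform for $p$ in compact subintervals of $(0,1)$. With $y=\sqrt K$, (1) gives $F_K>0$ for small $K$ and

$$\frac{F_p}{F_K}=\frac{2y}{a}\Big(1+\Big(a'-\frac{2a_2}{a}\Big)y+O(y^2)\Big).$$

This ratio is analytic and increasing in $y$ near $0$, which proves (3). Inverting it gives

$$\kappa_F(p,\gamma)=\frac{a^2\gamma^2}{4}\big(1+(2a_2-aa')\gamma\big)+O(\gamma^4). \tag{12}$$

Since $\kappa_F/\gamma^2$ is analytic, both $\kappa_F$ and $\partial_p\kappa_F$ are $O(\gamma^2)$.

**Maurer's bound.** Let $q=\mathrm{kl}^{-1}(p,K)$. Implicit differentiation, as in García-Pérez et al. (2025), gives

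$$\frac{F_p}{F_K}=\log\frac{q(1-p)}{p(1-q)},$$

which increases with $K$ on all of $(0,\infty)$. Setting it equal to $\gamma$ gives $\kappa_{\rm MB}(p,\gamma)=\log(1-p+pe^\gamma)-\gamma p$. At $p=\pi_\gamma$ the solution is $q=\pi$, so $\kappa_{\rm MB}(\pi_\gamma,\gamma)=\mathrm{kl}(\pi_\gamma\|\pi)$.

Regularity follows by inverting the analytic signed square root of

$$\mathrm{kl}(p\|p+x)=\frac{x^2}{2p(1-p)}-\frac{(1-2p)x^3}{3p^2(1-p)^2}+O(x^4).$$

This gives $a^2=2p(1-p)$ and $a_2=\frac23(1-2p)$.

**PBQ, TS and RTS.** Here $a^2=2p$. By (12), $j=2$ and $b=(\pi-v)/2=\pi^2/2$.

**TRP.** Here $a^2=2p(1-p)$ and $a_2=1-p$. Thus $F-F_{\rm MB}=\frac13(1+p)K+O(K^{3/2})$. By (12), $\kappa_F-\kappa_{\rm MB}=\frac13p(1-p^2)\gamma^3+O(\gamma^4)$, so $j=3$ and $b=\pi(1-\pi^2)/3$.

**Pinsker.** Here $\kappa_F=\gamma^2/8$. If $\pi\ne\frac12$, then $j=2$ and $b=\frac18-\frac v2=(1-2\pi)^2/8$. If $\pi=\frac12$, then

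$$\mathrm{kl}(\pi_\gamma\|\tfrac12)=\tfrac\gamma2\tanh\tfrac\gamma2-\log\cosh\tfrac\gamma2=\frac{\gamma^2}{8}-\frac{\gamma^4}{64}+O(\gamma^6),$$

so $j=4$ and $b=1/64$.

**Two comparisons used in Appendix A.** For every relaxation there is $c_1>0$ such that, for small $\Delta>0$,

$$F\big(\pi-\Delta,\ \mathrm{kl}(\pi-\Delta\|\pi)\big)\ge\pi+c_1\Delta^{j-1}. \tag{13}$$

Indeed, at this point $F_{\rm MB}=\pi$ and $K=\Theta(\Delta^2)$. For $j=2$, the coefficient $a(\pi)$ strictly exceeds that of Maurer's bound. For TRP, use the difference computed above. For Pinsker at $\pi=\frac12$, the expansion $\mathrm{kl}(\frac12-\Delta\|\frac12)=2\Delta^2+\frac43\Delta^4+O(\Delta^6)$ gives an excess of $\Delta^3/3+O(\Delta^5)$.

If $j\ge3$, $|p-\pi|=O(\gamma)$ and $K=O(\gamma^2)$, then

$$F(p,K)-\mathrm{kl}^{-1}(p,K)=O(\gamma^{j-1}). \tag{14}$$

For TRP the difference is $O(K)$. For Pinsker at $\pi=\frac12$, both $p$ and $q=\mathrm{kl}^{-1}(p,K)$ equal $\frac12+O(\gamma)$. Hence

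$$K=\int_p^q\frac{x-p}{x(1-x)}\,dx=2(q-p)^2\big(1+O(\gamma^2)\big),$$

and therefore $p+\sqrt{K/2}=q+O(\gamma^3)$.
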